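# Three Labels Sink: The Exact Rate at Which Noisy Collectives Can Coexist

Claude

*Autonomous unpublished manuscript*

## Abstract

When several collectives act on one classifier, the mistakes of one group can land on the signal of another. Karan, Kalle, Vincent and Sundaram guarantee success by adding up these overlaps. We ask how many more collectives could succeed with the best choice of signals and sizes. In our model, each collective tags its data with a string of $d$ characters from an alphabet of size $q$ and reports its target label. Noise independently replaces each character by a uniform one with probability $\rho\in(0,1)$.

The existing bound supports on the order of $N=(q-(q-1)\rho)^d$ collectives. We prove that with three or more labels this exponential rate cannot be improved. For large $d$, **every** family of signals with a higher rate admits targets under which, **whatever the sizes**, the exact Bayes classifier leaves some collective no better off than if nobody had acted. With two labels, all $q^d$ collectives can succeed. We find the exact exponents of the collective size and classifier accuracy needed at each intermediate rate. Finally, for a fixed positive classifier suboptimality and random targets, no strategy guarantees average success noticeably above chance once the number of collectives is much larger than $d^2N$.

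## 1 Introduction

A group of users can teach a classifier to associate a chosen signal with a chosen label [HMMZ23]. In practice, members follow instructions imperfectly and other groups run campaigns at the same time. [KKVS25] treats both effects as additional components of the training distribution. Its lower bound on success subtracts one penalty for each component that overlaps the group's signal.

There is reason to expect this bound to be far too cautious. It charges a collective for the mistakes of its rivals and gives no credit for those of its allies. A collective that is losing can also recruit. Its new members make mistakes that force others to recruit in turn, but this race might end with everyone succeeding.

We show that the outcome depends on the number of labels. Our setting has tags of length $d$ and independent, uniform substitution noise. The bound of [KKVS25] then supports $\Theta(N)$ collectives, where $N$ is the number of possible tags times the probability of typing one correctly. We make three contributions.

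**An impossibility theorem for three labels.** Suppose each collective plants its own tag with its own label. Above the exponential rate of $N$, and for large $d$, every family of signals has targets for which no sizes let everyone succeed. This holds for the exact Bayes classifier and for arbitrarily rare signals. The bound of [KKVS25] therefore has the optimal rate.

**The exact improvement for two labels.** With two labels and the Bayes classifier, suitable sizes always exist, so the same bound is loose by an exponential factor. We determine, at the level of exponents, the size and classifier accuracy that the additional collectives require.

**A limit on all strategies.** Suppose the classifier has a fixed positive suboptimality and the targets are random. With many more than $d^2N$ collectives, guaranteed average success falls to chance, even if they jointly choose arbitrary edits before the noise acts.

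Section 3 sets up the model and Section 4 states the theorems. The proofs are in the appendices.

## 2 Related Work

[HMMZ23] introduced signal planting, and [GBJ25] gave finite-sample guarantees. [KVKS25] observed interference between two collectives experimentally. [KKVS25] and [BGN+25] bound success in terms of cross-signal overlap. The closest later work, [BGR+26], keeps the sign of each interference term, so that allies help. It also shows that its guarantee fails for equal-sized collectives in full conflict. These results evaluate given signals and sizes. We ask whether any successful choice exists.

Our classifier is a kernel vote with one nonnegative weight per signal. Exponential thresholds for equal weights and random patterns appear in dense associative memories [LM24]. Our impossibility results allow arbitrary patterns and weights that depend on the labels. Existence of weights for two labels is the standard support vector machine argument [CV95]. The entropy at which these weights start to grow exponentially is the one in the coding theorem for pure quantum states [HJS+96].

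The proofs borrow Sidelnikov's averaging over isometries [Sid74], Gaussian isoperimetry [Bor75], restricted invertibility [SS12], ridge leverage scores [AM15] and sensitivity sampling [LS10].

## 3 Problem Formulation

Appendix A collects the notation. Logarithms are natural unless a base is shown.

### 3.1 Collective Action with Noisy Tags

A feature is a pair $(u,x)$. The content $u$ lies in a finite set, and the tag $x$ is either blank or a string in $\mathbb Z_q^d$, with $q\ge2$. Under the base distribution $\mathcal P_0$, the label is a function $y(u)$ and is uniform on $L$ classes. The tag is independent of $u$ and equals each string with probability $\xi\in(0,q^{-d}]$.

There are $n$ collectives with distinct signals $x_i\in\mathbb Z_q^d$, targets $y_i$ and sizes $\alpha_i\ge0$, where $\alpha=\sum_i\alpha_i<1$. Under the *feature-label* strategy, a member of collective $i$ keeps her content, tries to write $x_i$, and reports $y_i$. This is the strategy in use everywhere except Theorem 4.

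Each character she writes is independently replaced by a uniform one with probability $\rho\in(0,1)$. This is a per-character version of the Random-Full noise in [KKVS25]. An intended tag $x$ becomes $x'$ with probability $rK(x,x')$, where
$$K(x,x')=t^{\operatorname{dist}(x,x')},\qquad t=\frac{\rho/q}{1-\rho+\rho/q},\qquad r=(1-\rho+\rho/q)^d,$$
and $\operatorname{dist}$ is Hamming distance. Put
$$G_{ij}=K(x_i,x_j),\qquad N=rq^d=e^{dR_*},\qquad R_*=\log\big(q-(q-1)\rho\big).$$

The firm trains a classifier $f$ on the resulting mixture $\mathcal P$. Following [HMMZ23], $f$ is *$\epsilon$-suboptimal*, for $0\le\epsilon<1/2$, if at each feature it outputs a mode of some distribution within total variation $\epsilon$ of the posterior. The case $\epsilon=0$ is a Bayes classifier. As in [KKVS25], success is measured on the intended signal:
$$S_i=\Pr_{u\sim\mathcal P_0}[f(u,x_i)=y_i].$$
Collective $i$ *succeeds* if $S_i=1$ for every $\epsilon$-suboptimal $f$. It *sinks* under $f$ if $S_i\le1/L$, which is what the Bayes classifier gives when nobody acts.

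We measure size by $m_i=r\alpha_i/((1-\alpha)\xi)$. A lone collective succeeds against the Bayes classifier exactly when $m_i>1$. Every $m\in[0,\infty)^n$ corresponds to valid sizes. With $F_c(i)=\sum_{j:y_j=c}G_{ij}m_j$, the posterior is
$$\mathcal P(c\mid u,x_i)=\frac{F_c(i)+\mathbf 1\{c=y(u)\}}{1+(Gm)_i}.\tag{1}$$
A label is forced exactly when its posterior leads every other by more than $2\epsilon$. Hence $i$ succeeds if and only if
$$F_{y_i}(i)-F_c(i)-2\epsilon(Gm)_i>1+2\epsilon\quad\text{for all }c\ne y_i.\tag{2}$$

### 3.2 What the Existing Bound Guarantees

Apply Theorem 5 of [KKVS25] with $\epsilon=0$, taking the error-free members of collective $i$ as the first distribution. Its other members have zero overlap with its signal, and its allies have zero suboptimality gap. The result is
$$S_i\ge1-\frac1{m_i}\Big(1+\sum_{j:y_j\ne y_i}G_{ij}m_j\Big).\tag{3}$$

**Proposition 1 (Benchmark).** *Let $L\ge2$.*

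*(a) If $n\le(1-2\epsilon)N/16$, there are signals with $\sum_{j\ne i}G_{ij}\le4n/N$ for all $i$. With these signals and the sizes $m_i=4/(1-2\epsilon)$, all collectives succeed for all targets.*

*(b) If $n\ge3N$, then for all signals there are targets such that, for all positive sizes, the right side of (3) is negative for some $i$.*

Thus (3) supports $\Theta(N)$ collectives. Part (b) says only that the bound stops being informative, which leaves open what happens between $N$ and $q^d$.

## 4 Many Noisy Groups and the Limits of Success

Our main result is that three labels rule out every rate above $R_*$ (proof in Appendix C).

**Theorem 2 (Three or more labels).** *Fix $q$, $\rho$ and $R>R_*$. For all sufficiently large $d$, every $L\ge3$, and every family of $n\ge e^{dR}$ signals, there are targets in $\{1,2,3\}$ with the following property. For all sizes and every Bayes classifier, some collective sinks.*

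Together with Proposition 1, this determines the largest number of signals for which every choice of targets admits successful sizes. For $L\ge3$ and fixed $\epsilon\in[0,1/2)$, that number is $N^{1+o(1)}$.

Two labels behave differently. Let
$$h_q(\delta)=-\delta\log\delta-(1-\delta)\log(1-\delta)+\delta\log(q-1),$$
with inverse taken on $[0,1-1/q]$. Write $\mathrm{kl}$ for binary relative entropy, and define
$$\delta_0=1-e^{-R_*},\qquad \delta_R=\max\{\delta_0,h_q^{-1}(R)\},\qquad E(R)=\mathrm{kl}(\delta_R\|\delta_0).$$

**Theorem 3 (Two labels).** *Let $L=2$. If $\epsilon=0$, then for any signals, including all $q^d$ strings, and any targets, some sizes make every collective succeed.*

*Now fix $q$, $\rho$, $R\in(R_*,\log q)$, $\beta\in\mathbb R$ and $\gamma\in(0,\infty]$. Let $n=\lceil e^{dR}\rceil$ and $\epsilon=e^{-\gamma d}$, and allow only sizes with $\frac1n\sum_i m_i\le e^{\beta d}$. For large $d$:*

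*(a) If $\beta>E(R)$ and $\gamma>R-R_*+E(R)$, there are signals such that, for all targets, some allowed sizes make every collective succeed.*

*(b) If $\beta<E(R)$ or $\gamma<R-R_*+E(R)$, then for all signals there are targets such that, for all allowed sizes, some collective sinks under some $\epsilon$-suboptimal classifier.*

The proof is in Appendix D. Exceeding the rate $R_*$ thus requires an exponentially accurate classifier. At fixed accuracy the failure is widespread, and changing strategy does not prevent it (proof in Appendix E).

**Theorem 4 (Arbitrary strategies).** *Fix $q$, $\rho$, $L\ge2$ and $\epsilon\in(0,1/2)$. Let members submit arbitrary contents, labels and intended tags, with every non-blank intended tag then subject to the noise. Take any $n$ signals and independent uniform targets. With probability at least $1-e^{-d}$, simultaneously for all sizes and strategies, there is an $\epsilon$-suboptimal classifier with*
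$$\frac1n\sum_iS_i\le\frac1L+O\Big(d\sqrt{N/n}\Big).$$

## 5 Discussion

### 5.1 Analysis of the Third Label

With two labels, the lead of collective $i$ over the opposing label is the $i$th partial derivative of a positive definite quadratic form in $m$. The race to recruit is then a convex problem, and it has a solution. With three labels, recruiting for the contest between labels 1 and 2 also raises the bar in the contest between 1 and 3. The proof of Theorem 2 finds, inside an arbitrary dense family of signals, three pairwise contests that escalate one another without limit.

### 5.2 Trade-offs among Size, Noise and the Number of Groups

Take $q=2$ and $\rho=1/2$. Up to subexponential factors, the existing bound supports $1.5^d$ collectives, and with three labels no amount of recruitment supports more. With two labels and a Bayes classifier, a subexponential increase in average size supports $e^{dh_2(1/3)}\approx1.89^d$ collectives. Higher rates, up to $2^d$, are possible at an exponential cost in size.

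### 5.3 Broader Impacts

For organizers, the results identify a setting where reducing mistakes achieves something that recruitment cannot. They also suggest that a platform which perturbs user input limits how many campaigns can coexist. This applies to legitimate and malicious campaigns alike.

### 5.4 Limitations and Future Work

We treat population-level classifiers and independent, uniform substitution noise. Theorem 2 concerns the feature-label strategy and worst-case targets, and it guarantees the failure of at least one collective. Its proof needs very large $d$. We do not know how many collectives can be forced to sink under the Bayes classifier, or whether $N^{1+o(1)}$ can be replaced by $O(N)$. Displacement noise and correlated errors also remain open.

## 6 Conclusion

Under uniform substitution noise, the overlap bound of [KKVS25] gives the optimal exponential number of feature-label collectives whenever there are at least three labels. With two labels it can be improved exponentially, and Theorem 3 gives the exact exponents of the cost.

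## A Notation Table

| Symbol | Description |
|---|---|
| $q,\ d,\ \rho$ | Alphabet size, tag length, noise rate |
| $n,\ L$ | Numbers of collectives and labels |
| $x_i,\ y_i,\ m_i$ | Signal, target and normalized size of collective $i$ |
| $G_{ij}=t^{\operatorname{dist}(x_i,x_j)}$ | Normalized cross-signal overlap |
| $\Vert G\Vert$ | Largest eigenvalue of $G$ |
| $F_c(i)$ | Collective mass for label $c$ at signal $x_i$ |
| $N=e^{dR_*}$ | Number of tags times the probability of an error-free tag |
| $\sigma\circ m$ | Entrywise product of vectors |

## B Proof of Proposition 1

For a character $\chi$ of $\mathbb Z_q^d$, let $|\chi|$ count its nontrivial coordinates. The one-letter noise has eigenvalues $1,1-\rho,\dots,1-\rho$. Therefore
$$K(x,x')=\sum_\chi\pi(\chi)\chi(x)\overline{\chi(x')},\qquad \pi(\chi)=(1-\delta_0)^{d-|\chi|}\Big(\frac{\delta_0}{q-1}\Big)^{|\chi|}.\tag{4}$$
The weights $\pi$ form a probability distribution under which $|\chi|$ is $\mathrm{Bin}(d,\delta_0)$. The largest weight is $1/N$, at the trivial character. So $G$ is positive definite, and
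$$v^\top Gv\ge\frac1N\Big(\sum_iv_i\Big)^2,\qquad \|G\|\ge\frac nN.\tag{5}$$

We also use a fact about signs. If $A$ is symmetric and $\sigma\in\{\pm1\}^n$ minimizes $\sigma^\top A\sigma$, then flipping one sign shows
$$\sigma_j(A\sigma)_j\le A_{jj}\quad\text{for all }j.\tag{6}$$

**Part (a).** Draw $2n$ independent uniform strings. Each off-diagonal overlap has mean $1/N$, so in some draw their total is at most $4n^2/N$. Keep $n$ strings whose off-diagonal row sums are at most $4n/N$. They are distinct because $4n/N<1$. For the stated sizes, the left side of (2) is at least
$$m_i\big[(1-2\epsilon)-(1+2\epsilon)4n/N\big]\ge2>1+2\epsilon.$$

**Part (b).** Let $\lambda>0$ be the Perron vector of $G$. Apply (6) to the matrix $(\lambda_iG_{ij}\lambda_j)$ and use the signs as two targets. Then $\sigma_j(G(\sigma\circ\lambda))_j\le\lambda_j$.

Let $G'$ keep only the entries of $G$ between rivals. We get $(G'\lambda)_j\ge(\|G\|-1)\lambda_j/2\ge\lambda_j$. Hence $\lambda^\top G'm\ge\lambda^\top m$, and $(G'm)_i\ge m_i$ for some $i$. ∎

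## C Proof of Theorem 2

We first give a certificate that no sizes work. We then pass to a subfamily with a regular geometry and build the certificate there from three Gaussian fields.

Constants depend only on $q,\rho,R$, and $d$ is large. We use throughout that $n\le q^d$. A quantity is *negligible* if it is at most $e^{-c\sqrt d}$ for some constant $c>0$.

### C.1 A certificate

**Lemma 5.** *Let $v_1,v_2,v_3\in\mathbb R^n$ sum to zero and not all vanish. Suppose that for each $j$ at most one $c$ has $v_c(j)<0$, and that $(Gv_c)_j>0$ whenever $v_c(j)<0$. Then there are targets in $\{1,2,3\}$ such that, for all sizes and every Bayes classifier, some collective sinks.*

*Proof.* Multiply one nonzero triple $(v_c(i))_c$ by a factor close to 1. The hypotheses persist. Since $G_{ij}>0$, all but finitely many factors make the triple $((Gv_c)_j)_c$ nonzero for every $j$. This triple sums to zero, so it has a positive entry.

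If $v_c(j)<0$, set $y_j=c$. If there is no such $c$, choose any $y_j$ with $(Gv_{y_j})_j>0$. For $m\ne0$,
$$\sum_i\sum_{c\ne y_i}v_c(i)\big(F_c(i)-F_{y_i}(i)\big)=\sum_{i,c}v_c(i)F_c(i)=\sum_jm_j(Gv_{y_j})_j>0.$$
The coefficients on the left are nonnegative, so $F_c(i)>F_{y_i}(i)$ for some $i$ and $c$. By (1), a Bayes classifier can output $y_i$ at $(u,x_i)$ only if $y(u)=y_i$. The same is true when $m=0$. ∎

*Example.* Take $q=2$ and $d=9$, with one block of three positions for each label. For each ordered pair of distinct labels $(y,y')$, take the three strings with two ones in block $y$, three in block $y'$, and none in the remaining block. On these strings put $v_y=-1$ and $v_{y'}=1$, with the third entry zero. At each of the 18 strings,
$$(Gv_y)_j=3t^2+3t^6-(1+2t^2)(1+t^6)=(1-t^2)(2t^6-1).$$
The lemma applies when $t^6>1/2$. The rest of the proof handles every noise level and every family of rate above $R_*$.

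### C.2 A subfamily with two distance scales

Let $b=\log(1/t)$. Let $z_j\in\mathbb R^{qd}$ be the one-hot encoding of $x_j$ divided by $\sqrt d$, so that $\langle z_i,z_j\rangle=1-\operatorname{dist}(x_i,x_j)/d$.

**Lemma 6.** *Let $\nu$ be a distribution on the signals with entropy $H(\nu)$, and put $\bar z=\mathbb E_\nu z_j$ and $V=1-\|\bar z\|^2$. Then $H(\nu)\le d\,h_q(V)$ and*
$$\log\|G\|\ge H(\nu)-bdV+\frac{dV^2}{q}\log\cosh b.$$

*Proof.* Two independent draws from $\nu$ have mean distance $dV\le d(1-1/q)$. So some fixed string has mean distance at most $dV$ from a draw. Fano's inequality in each coordinate, with the concavity and monotonicity of $h_q$, gives the first claim.

For the second, let $a_j=\sqrt d(z_j-\bar z)$. Its entries lie in $[-1,1]$, and $\mathbb E_\nu\|a_j\|^2=dV$. Also $G_{jk}=e^{-b\|a_j-a_k\|^2/2}$. With $p_j=\sqrt{\nu_j}\,e^{-b\|a_j\|^2/2}$,
$$\|G\|\ge\sum_{j,k}\sqrt{\nu_j\nu_k}\,G_{jk}=\sum_{j,k}p_jp_ke^{b\langle a_j,a_k\rangle}\ge\sum_{j,k}p_jp_ke^{b\langle a_j,Oa_k\rangle}$$
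for every orthogonal matrix $O$. The last step is Cauchy–Schwarz for the positive semidefinite, orthogonally invariant kernel $e^{b\langle\cdot,\cdot\rangle}$.

Take $O$ to be a uniform signed permutation. Averaging over the signs gives a product of hyperbolic cosines. For $|s|\le1$ we have $\log\cosh(bs)\ge s^2\log\cosh b$, since $\log\cosh(b\sqrt{\cdot})$ is concave. Jensen's inequality over the permutation then gives
$$\mathbb E_Oe^{b\langle a_j,Oa_k\rangle}\ge\exp\Big(\frac{\log\cosh b}{qd}\|a_j\|^2\|a_k\|^2\Big).$$
Thus $\|G\|$ is at least the mean, under $\nu\otimes\nu$, of
$$\exp\Big(-\tfrac12\log(\nu_j\nu_k)-\tfrac b2\big(\|a_j\|^2+\|a_k\|^2\big)+\tfrac{\log\cosh b}{qd}\|a_j\|^2\|a_k\|^2\Big).$$
A second application of Jensen's inequality finishes the proof. ∎

For a set $J$ of collectives and $i,j\in J$, write $D_i=\sum_{k\in J}G_{ik}$ and $w_i(j)=G_{ij}/D_i$. We view $w_i$ as the law of a random neighbor of $i$. The next lemma says that a signal is closer to its neighbors than independently drawn neighbors are to each other.

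**Lemma 7.** *There are a constant $\kappa>0$, a nonempty set $J$ and a number $\omega\in[0,1]$ such that the following are negligible for all $i,i'\in J$:*

*(i) $w_i\{j:|\langle z_i,z_j\rangle-\omega|>\kappa/8\}$;*

*(ii) $(w_i\otimes w_{i'})\{(j,k):\langle z_j,z_k\rangle\ge\omega-\kappa/2\}$.*

*Proof.* Put $\eta=R-R_*$, $V_0=h_q^{-1}(\eta/2)$ and $\kappa=V_0^2\log\cosh b/(2qb)$. By (5), $\|G\|\ge e^{\eta d}$.

*Step 1: a dense set.* Let $J_0$ maximize $\mathbf 1_{J_0}^\top G\mathbf 1_{J_0}/|J_0|$, and call the maximum $\bar D$. Sort the unit Perron vector as $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$. The triangle inequality for the norm defined by $G$ gives
$$\sqrt{\|G\|}\le\sum_k(\lambda_k-\lambda_{k+1})\sqrt{\bar Dk}\le\sqrt{\bar D}\sum_k\frac{\lambda_k}{\sqrt k}\le\sqrt{\bar D(1+\log n)}.$$

*Step 2: one dominant distance.* The function
$$\Phi(h)=\log\sum_{i,j\in J_0}G_{ij}e^{-h\operatorname{dist}(x_i,x_j)/d}$$
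is convex, with $\Phi'\in[-1,0]$. Split $[0,\sqrt d]$ into $\lceil16/\kappa\rceil$ equal intervals. On one of them, say $[h-\Delta,h+\Delta]$, the derivative increases by at most $\kappa/16$. Here $\Delta=\Theta(\sqrt d)$. Set $\omega=1+\Phi'(h)$.

Draw $(i,j)$ with probability proportional to its summand in $\Phi(h)$. Then
$$\log\mathbb Ee^{\pm\Delta(\langle z_i,z_j\rangle-\omega)}=\Phi(h\pm\Delta)-\Phi(h)\mp\Delta\Phi'(h)\le\Delta\kappa/16.$$
So $|\langle z_i,z_j\rangle-\omega|>\kappa/8$ has probability at most $\tau/4$, where $\tau=8e^{-\Delta\kappa/16}=e^{-\Theta(\sqrt d)}$. Put $\Psi_{ij}=-1/\tau$ on these pairs and $\Psi_{ij}=1$ on all others. Then $\mathbb E\Psi_{ij}\ge1/2$.

Mark each tag position independently with probability $1-e^{-h/d}$, and partition $J_0$ by the characters at the marked positions. A pair shares a cell with probability $e^{-h\operatorname{dist}(x_i,x_j)/d}$. The expected sum of $G_{ij}\Psi_{ij}$ over pairs sharing a cell is therefore at least
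$$\tfrac12e^{\Phi(h)}\ge\tfrac12e^{-\sqrt d}\bar D|J_0|.$$
Consequently
$$D':=\max_{\emptyset\ne J\subseteq J_0}\frac1{|J|}\sum_{i,j\in J}G_{ij}\Psi_{ij}\ge\tfrac12e^{-\sqrt d}\bar D.$$
Let $J$ be a maximizer. Comparing $J$ with $J\setminus\{i\}$ gives
$$2\sum_{j\in J}G_{ij}\Psi_{ij}\ge D'+\Psi_{ii}\ge D'/2\qquad(i\in J).$$
Positivity of this sum bounds the mass in (i) by $\tau$. We also get $D_i\ge D'/4\ge\|G\|e^{-O(\sqrt d)}$.

*Step 3: sets of neighbors are spread out.* Let $w_i(U)\ge\sqrt\tau$, and let $\nu$ be $w_i$ conditioned on $U$. Then
$$H(\nu)=bd(1-\langle z_i,\bar z\rangle)+\log(D_iw_i(U))\ge bd(1-\langle z_i,\bar z\rangle)+\log\|G\|-O(\sqrt d).$$
In particular $H(\nu)\ge\eta d/2$, so $V\ge V_0$ by Lemma 6. The second inequality of that lemma now gives $\|\bar z\|^2\le\langle z_i,\bar z\rangle-2\kappa+o(1)$. By Step 2, $\langle z_i,\bar z\rangle\le\omega+\kappa/8+\sqrt\tau$. Hence $\|\bar z\|^2\le\omega-\kappa$.

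The case $U=J$ shows that $M=\sqrt{\omega-\kappa}$ is real. For every vector $a$,
$$w_i\{j:\langle z_j,a\rangle>M\|a\|\}<\sqrt\tau,\tag{7}$$
since otherwise the mean over this set would have norm greater than $M$.

*Step 4: proof of (ii).* Let $\Sigma_\ell$ be the sum of $\ell$ independent vectors $z_j$ with $j\sim w_i$. By (7), each step satisfies
$$\|\Sigma_{\ell+1}\|^2\le\|\Sigma_\ell\|^2+2M\|\Sigma_\ell\|+1$$
except with probability $\sqrt\tau$. By induction, $\|\Sigma_\ell\|\le M\ell+\sqrt\ell$ except with probability $\ell\sqrt\tau$. Fix a constant $\ell$ with $2\ell^{-1/2}+\ell^{-1}<\kappa/2$, so that $(M+\ell^{-1/2})^2<\omega-\kappa/2$.

Let $p$ be the mass in (ii). Draw $\ell$ points from $w_i$ and $\ell$ from $w_{i'}$, all independently. By two applications of Jensen's inequality, all $\ell^2$ cross inner products are at least $\omega-\kappa/2$ with probability at least $p^{\ell^2}$. On that event, one of the two sample means has norm greater than $M+\ell^{-1/2}$. Thus $p^{\ell^2}\le2\ell\sqrt\tau$, and $p$ is negligible. ∎

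### C.3 Neighborhood averages are nearly orthogonal

Let $B=(\log d)^2$. A negligible quantity stays negligible after multiplication by $e^{O(B^2)}$.

For $j\in J$, let $\varphi_j\in L^2(\mathbb R^{qd})$ be the square root of the density of $\mathcal N(2\sqrt Bz_j,I)$. These are nonnegative unit vectors, and
$$\langle\varphi_j,\varphi_k\rangle=e^{-B(1-\langle z_j,z_k\rangle)}\ge e^{-B}.$$
For $U\subseteq J$, define
$$\mu_i(U)=\sum_{j\in U}w_i(j)\varphi_j,\qquad\mu_i=\mu_i(J),\qquad\theta_i=\|\mu_i\|\ge e^{-B/2},\qquad\psi_i=\mu_i/\theta_i.$$

**Lemma 8.** *For all $i,j'\in J$ and all unit vectors $v$, the masses*
$$w_i\{j:\langle\psi_j,\psi_{j'}\rangle>d^{-9}\}\qquad\text{and}\qquad w_i\{j:|\langle\psi_j,v\rangle|>d^{-4}\}$$
*are negligible.*

*Proof.* The density $\psi_j^2$ is a mixture of the Gaussians $\mathcal N(\sqrt B(z_k+z_{k'}),I)$, with weights at most $e^Bw_j(k)w_j(k')$. Consider the halfspace
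$$\Omega_j=\{\zeta:\langle\zeta,z_j\rangle\ge2\sqrt B(\omega-\kappa/4)\}.$$
By Lemma 7(i) and the Gaussian tail bound, $\psi_j^2$ gives $\Omega_j^c$ mass at most $e^{-B\kappa^2/32}$ plus a negligible term.

By Lemma 7(ii) and Markov's inequality, $w_{j'}\{k:\langle z_j,z_k\rangle\ge\omega-\kappa/2\}$ is negligible for all $j$ outside a set of negligible $w_i$-mass. For these $j$, the density $\psi_{j'}^2$ gives $\Omega_j$ mass at most $e^{-B\kappa^2/8}$ plus a negligible term. Cauchy–Schwarz on $\Omega_j$ and on its complement yields $\langle\psi_j,\psi_{j'}\rangle\le3e^{-B\kappa^2/64}\le d^{-9}$. This proves the first claim.

Next let $U=\{j:\langle\psi_j,v\rangle>d^{-4}\}$, and suppose it is nonempty. The mean of $\psi_j$ under $w_i$ conditioned on $U$ has squared norm greater than $d^{-8}$. By the first claim, that squared norm is at most $d^{-9}+\tau'/w_i(U)$, with $\tau'$ negligible. So $w_i(U)\le2d^8\tau'$. The same argument applies to $-v$. ∎

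### C.4 Three contests

Let $g_1,g_2,g_3$ be independent standard Gaussian vectors in the span of the $\varphi_j$. Indices $c$ are taken modulo 3. Put
$$Y_c(j)=\langle g_c,\varphi_j\rangle,\qquad X_c(j)=\langle g_c,\psi_j\rangle.$$
The $w_i$-average of $Y_c$ is $\theta_iX_c(i)$. We will show that this average is nearly unchanged when $Y_c$ is restricted to a small set selected by the other two fields and then rescaled.

Let $Q$ be the standard Gaussian upper tail, and define
$$U_c(a)=\{j\in J:X_{c+1}(j)>a,\ X_{c-1}(j)<-a\},\qquad p(a)=Q(a)^2,$$
$$Z(a)=\{j\in J:|X_c(j)|>a\text{ for all }c\}.$$
Write $U_c=U_c(B+1)$, $p=p(B+1)$ and $Z=Z(B)$.

**Lemma 9.** *With probability $1-o(1)$, for all $i\in J$ and all $c$,*
$$\|\mu_i(U_c)/p-\mu_i\|\le\theta_i/d\qquad\text{and}\qquad w_i(Z)\le p\,\theta_i/d^2.$$

*Proof.* Fix $i$. We first obtain estimates with probability $1/2$, and then amplify them enough for a union bound.

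*Moment estimates.* Let $a\in[B,B+2]$, and let $X,X'$ be standard jointly Gaussian variables with correlation $\varrho\in[0,d^{-9}]$. By [Pla54], the derivative of $\Pr[X>a,X'>a]$ in $\varrho$ equals the joint density at $(a,a)$, which is $O(e^{-a^2})$ in this range. Since $Q(a)=\Theta(e^{-a^2/2}/a)$,
$$\Pr[X>a,X'>a]\le Q(a)^2\big(1+O(B^2d^{-9})\big).$$
The correlation of $X_c(j)$ and $X_c(k)$ is $\langle\psi_j,\psi_k\rangle\ge0$. By Lemma 8, it exceeds $d^{-9}$ only on a negligible $w_i\otimes w_i$-mass of pairs. Therefore
$$\mathbb E\Big\|\frac{\mu_i(U_c(a))}{p(a)}-\mu_i\Big\|^2=\sum_{j,k}w_i(j)w_i(k)\langle\varphi_j,\varphi_k\rangle\Big(\frac{\Pr[j,k\in U_c(a)]}{p(a)^2}-1\Big)\le d^{-8}\theta_i^2.$$
Here we used $\langle\varphi_j,\varphi_k\rangle\ge0$ and that $1/p(a)$ and $1/\theta_i$ are $e^{O(B^2)}$. Also $\mathbb E\,w_i(Z(B-1))=8Q(B-1)^3$.

Put $a_\pm=B+1\pm d^{-3}$. By Markov's inequality, there is a set $\mathcal G_i$ of triples $g=(g_1,g_2,g_3)$, of probability at least $1/2$, on which
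$$\|\mu_i(U_c(a_\pm))-p(a_\pm)\mu_i\|\le d^{-3}p(a_\pm)\theta_i\ \text{ for all }c,\qquad w_i(Z(B-1))\le32Q(B-1)^3.$$

*Amplification.* Gaussian isoperimetry [Bor75] says that a standard Gaussian vector is at distance at least $d$ from a set of probability at least $1/2$ with probability at most $e^{-d^2/2}$. Outside this event, choose $g'\in\mathcal G_i$ with $\|g-g'\|<d$. Primes will denote objects defined from $g'$.

Apply Lemma 8 to the directions $g_c-g'_c$. It shows that $|X_c(j)-X'_c(j)|\le d^{-3}$ for all $c$, except for $j$ in a set $T$ of negligible $w_i$-mass. Since the $\varphi_j$ are nonnegative functions, we have pointwise
$$\mu_i(U'_c(a_+))-\mu_i(T)\le\mu_i(U_c)\le\mu_i(U'_c(a_-))+\mu_i(T).$$
Because $p(a_\pm)/p=1+O(Bd^{-3})$, both outer functions are within $O(Bd^{-3})p\theta_i$ of $p\mu_i$ in norm. The same then holds for the middle function, which gives the first bound.

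For the second, $Z\subseteq Z'(B-1)\cup T$. Hence
$$w_i(Z)/p\le33\,Q(B-1)^3/Q(B+1)^2=e^{-B^2/2+O(B)}\le\theta_i/d^2.$$
A union bound over at most $q^d$ indices $i$ completes the proof. ∎

**Completing the proof of Theorem 2.** Define $s_c(j)=Y_c(j)/p$ for $j\in U_c\setminus Z$, and $s_c(j)=0$ for every other collective. For $i\in J$,
$$\frac{(Gs_c)_i}{D_i}-\theta_iX_c(i)=\big\langle g_c,\ \mu_i(U_c)/p-\mu_i\big\rangle-\frac1p\sum_{j\in U_c\cap Z}w_i(j)Y_c(j).$$
The vector $\mu_i(U_c)/p-\mu_i$ is independent of $g_c$. The first term therefore has absolute value at most $d/8$ times the norm of that vector, except with probability $2e^{-d^2/128}$. Similarly, $|Y_c(j)|\le d$ except with probability $2e^{-d^2/2}$. By Lemma 9 and a union bound, with probability $1-o(1)$,
$$\Big|\frac{(Gs_c)_i}{D_i\theta_i}-X_c(i)\Big|\le\frac18+\frac1d\le\frac14\qquad\text{for all }i\in J\text{ and all }c.\tag{8}$$

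Fix an outcome in which (8) and Lemma 9 hold and no $Y_c(j)$ vanishes. Each $s_c$ is nonzero, because
$$w_i(U_c)\ge\|\mu_i(U_c)\|\ge p\theta_i/2>w_i(Z).$$
On the support of $s_c$ we have $X_{c-1}<-B-1$, $|X_c|\le B$ and $X_{c+1}>B+1$. So the three supports are disjoint, and (8) gives
$$(Gs_{c-1})_j<(Gs_c)_j<(Gs_{c+1})_j\qquad(j\in\operatorname{supp}s_c).\tag{9}$$

Set $v_c=s_{c-1}-s_{c+1}$. These vectors sum to zero and vanish outside the three supports. At $j\in\operatorname{supp}s_c$,
$$v_c(j)=0,\qquad v_{c+1}(j)=s_c(j),\qquad v_{c-1}(j)=-s_c(j),$$
so exactly one entry is negative. By (9), both
$$(Gv_{c+1})_j=(Gs_c-Gs_{c-1})_j\qquad\text{and}\qquad(Gv_{c-1})_j=(Gs_{c+1}-Gs_c)_j$$
are positive. Lemma 5 applies. ∎

## D Proof of Theorem 3

Write the targets as signs $\sigma$, and let $A_{ij}=(\sigma_i\sigma_j-2\epsilon)G_{ij}$. Condition (2) reads $(Am)_i>1+2\epsilon$. If it fails, some $\epsilon$-suboptimal classifier rejects $y_i$ whenever $y(u)\ne y_i$, so $i$ sinks.

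Suppose $A\succeq aI$ with $a>0$. Minimize $\frac12m^\top Am-2\sum_im_i$ over $m\ge0$. The optimality conditions give $(Am)_i\ge2$ for all $i$, so every collective succeeds. They also give $m^\top Am=2\sum_im_i$. Since $m^\top Am\ge a(\sum_i m_i)^2/n$,
$$\frac1n\sum_im_i\le\frac2a.\tag{10}$$
As $G$ is positive definite, this proves the first assertion of the theorem.

**Part (a).** We use two published results.

- *Matrix Chernoff* [Tro12]. Consider a sum of independent positive semidefinite matrices of dimension $k$, each of norm at most 1, and suppose its mean has norm $\mu$. For $s\ge2e\mu$, the sum has norm at least $s$ with probability at most $k2^{-s}$.
- *Restricted invertibility* (Bourgain–Tzafriri, in the form of [SS12]). A real positive semidefinite $n'\times n'$ matrix $\Gamma$ with unit diagonal has a principal submatrix of order $\lfloor n'/(4\|\Gamma\|)\rfloor$ whose least eigenvalue is at least $1/4$.

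Choose $\delta\in(\delta_R,1-1/q)$ such that $E'=\mathrm{kl}(\delta\|\delta_0)$ satisfies $\beta>E'$ and $\gamma>R-R_*+E'$. Let $T$ be the set of characters with $|\chi|=\lceil\delta d\rceil$. Then $\pi(T)=e^{-dE'+o(d)}$ and $|T|\ge n':=d^2n$.

Draw $n'$ independent uniform strings, and put
$$\Gamma_{ij}=\frac1{|T|}\sum_{\chi\in T}\chi(x_i)\overline{\chi(x_j)}.$$
This matrix is real, and $G\succeq\pi(T)\Gamma$ by (4). Both $\Gamma$ and $G$ are Gram matrices of independent unit vectors in dimension at most $q^d$. The second-moment matrices of these vectors have norms $1/|T|$ and $1/N$, respectively. By matrix Chernoff, some draw has $\|\Gamma\|=O(d)$ and $\|G\|=O(d+n'/N)$.

Restricted invertibility now selects $n$ strings on which $G\succeq\pi(T)I/4$. In particular they are distinct. Our choice of $E'$ gives $2\epsilon\|G\|\le\pi(T)/8$, so $A\succeq\pi(T)I/8$ for every $\sigma$. By (10), the average size is at most $16/\pi(T)\le e^{\beta d}$.

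**Part (b).** We first choose $\tau>0$ such that
$$\log_2\det(I+G/\tau)\le n/2.\tag{11}$$
If $E(R)=0$, take $\tau=6$ and use $\operatorname{tr}G=n$.

Otherwise fix $\delta\in(\delta_0,\delta_R)$ and take $\tau=6e^{-d\,\mathrm{kl}(\delta\|\delta_0)}$. Split $G=G_1+G_2$ in (4) according to whether $|\chi|\le\delta d$. Then $\operatorname{rank}G_1\le e^{dh_q(\delta)}$, and the binomial Chernoff bound gives $\operatorname{tr}G_2\le n\tau/6$. Since $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, the left side of (11) is at most
$$e^{dh_q(\delta)}\log_2(1+n/\tau)+\frac n{6\log2}\le\frac n2.$$

For a set $J$, let $\Pi=G_J(G_J+\tau I)^{-1}$, where $G_J$ is the principal submatrix. Starting from all collectives, repeatedly delete an index $j$ that satisfies either
$$\Pi_{jj}>1/2\qquad\text{or}\qquad\sum_{k\in J}G_{jk}<D:=\frac n{8N}.$$
Deleting $j$ multiplies $\det(I+G_J/\tau)$ by $1-\Pi_{jj}\le1$, and this determinant is always at least 1. So (11) allows at most $n/2$ deletions of the first kind.

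The set $U$ of deletions of the second kind satisfies $|U|^2/N\le\mathbf 1_U^\top G\mathbf 1_U\le2D|U|$, by (5). So $|U|\le n/4$, and the final set has $|J|\ge n/4$.

Choose signs $\sigma$ on $J$ by applying (6) to $\Pi$. Put $v=(I-\Pi)\sigma$ and $\lambda=\sigma\circ v$, both extended by zero outside $J$. Since $G_Jv=\tau\Pi\sigma$, every $j\in J$ satisfies
$$\lambda_j\ge\tfrac12,\qquad\sigma_j(Gv)_j\le\tfrac\tau2,\qquad(G\lambda)_j\ge\tfrac D2.$$
For $j\notin J$, choose $\sigma_j$ with $\sigma_j(Gv)_j\le0$. If every collective succeeds with these targets, then
$$\frac n8<\lambda^\top Am=\sum_jm_j\big[\sigma_j(Gv)_j-2\epsilon(G\lambda)_j\big]\le\max\Big\{\frac\tau2-\epsilon D,\,0\Big\}\sum_jm_j.$$
This forces both $\frac1n\sum_jm_j>1/(4\tau)$ and $\epsilon<4\tau N/n$. The exponent of $1/\tau$ can be taken arbitrarily close to $E(R)$, so one of these contradicts the hypothesis of (b). ∎

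## E Proof of Theorem 4

We show that one small family of functions contains an $\epsilon$-suboptimal classifier for every posterior the collectives can produce.

Fix a content $u$ in the support of $\mathcal P_0$. The noise preserves the uniform distribution on strings, so the background can also be written as noisy data. Hence there is a distribution $\nu$ on pairs of strings and labels such that
$$\mathcal P(c\mid u,x)=\frac{\sum_{x'}\nu(x',c)K(x,x')}{M(x)},\qquad M(x)=\sum_{x',c'}\nu(x',c')K(x,x')\in[t^d,1].$$

Let $v(x,c)=\nu(x,c)/M(x)$, and let $W$ be the sum of its entries. Applying (5) to all strings, and then the inequality $2/(MM')\le M^{-2}+M'^{-2}$, gives
$$\frac{W^2}N\le\sum_{x,c,x',c'}v(x,c)v(x',c')K(x,x')\le W.$$
So $W\le N$. The triangle inequality for Hamming distance also gives $K(x,x')M(x')\le M(x)$.

Round $M(x')$ down to a power $\widetilde M(x')$ of $1-\epsilon/4$. Draw
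$$k=\lceil48N\epsilon^{-2}\log(4Lq^d)\rceil$$
independent pairs $(x',c')$ from $v/W$. For fixed $(x,c)$, the variable
$$W\,K(x,x')\,\widetilde M(x')\,\mathbf 1\{c'=c\}/M(x)$$
lies in $[0,N]$. Its mean is at most 1 and is within $\epsilon/4$ of $\mathcal P(c\mid u,x)$. By Bernstein's inequality, its sample average deviates from this mean by more than $\epsilon/4$ with probability at most $2e^{-k\epsilon^2/(48N)}$. So some sample estimates all $Lq^d$ posterior values to within $\epsilon/2$.

Let $f(x)$ be the label with the largest estimate, breaking ties in a fixed order. Its true posterior is within $\epsilon$ of the maximum. It is therefore a mode of the mixture that gives weight $1-\epsilon$ to the posterior and weight $\epsilon$ to $f(x)$. Thus $f$ is $\epsilon$-suboptimal at $(u,x)$.

The factor $W/M(x)$ does not affect which estimate is largest. So $f$ is determined by the $k$ triples $(x',c',\widetilde M(x'))$, each of which has $O(dq^d)$ possible values. It follows that $f$ lies in a family of $e^{O(d^2N)}$ functions that does not depend on $u$, the targets, the sizes or the strategies.

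By Hoeffding's inequality and a union bound, with probability at least $1-e^{-d}$ every function in this family agrees with at most a fraction $1/L+O(d\sqrt{N/n})$ of the targets. Choose such an $f$ for each $u$, use a Bayes label at all other features, and average over $u$. ∎
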